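# The Impact of Sensor Order on Measurement Passing: A $2-\sqrt2$ Guarantee That Is Asymptotically Optimal for Deterministic Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of $n$ sensors act once each, sending $k$ measurements apiece to a fusion center in order to maximize a monotone submodular function. The sequential greedy algorithm obtains $1/2$ of the optimum. Grimsman, Kirchner, Hespanha and Marden allowed each sensor to also pass $m$ measurements for later sensors to send. They found that, in a fixed order, the best deterministic guarantee against the optimum without passing still tends to $1/2$. This paper shows that the fixed order is the obstacle. If $m\ge\sqrt2\,k$ and each sensor can find its own best $k$ measurements, a simple policy guarantees $2-\sqrt2\approx0.586$ for every $n$ and $k$. The guarantee is deterministic when the order is set by an auction, and holds in expectation when the order is uniformly random. Conversely, no deterministic policy based on local evaluations of the objective guarantees more than $2-\sqrt2+O(n^{-1/3})$, however it chooses the order and however large $m$ is.

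## I. Introduction

Sensors in a network often collect far more data than they can report. A team of flying vehicles, for instance, may capture thousands of images and have the bandwidth to send only a few. Information content is commonly modeled by a monotone submodular function, so choosing what to send is a submodular maximization problem over a partition matroid.

The greedy algorithm, in which each sensor acts once, guarantees $1/2$ of the optimum [2]. A centralized algorithm can guarantee $1-1/e$ [3]. Distributed algorithms can approach that value, but they require the agents to exchange candidate actions over many rounds [4], [5]. It is therefore natural to ask how much of the gap can be closed when each sensor acts only once.

Grimsman et al. [1] proposed *measurement passing* for this purpose: besides sending $k$ measurements, a sensor may hand $m$ of its own to later sensors. They proved that, with a fixed order, no deterministic policy guarantees more than $n/(2n-1)$. The worst-case benefit thus vanishes in large networks.

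The order, however, is usually a design choice [6]. It can be drawn at random, or settled by bids as in distributed task allocation [7]. Without passing, this freedom has been of limited use. Deterministic algorithms that choose the order adaptively cannot asymptotically beat $1/2$ even for bipartite matching [8]. In random order, the guarantee of the greedy algorithm lies between $0.5096$ and $19/33\approx0.576$ [9]. The first of these is the best published guarantee we know of for large networks in which each sensor acts once.

This paper shows that passing and ordering together give a constant improvement, and finds its exact limit for deterministic policies. Theorem 1 gives a policy with guarantee $2-\sqrt2$ when $m\ge\sqrt2\,k$, and an asymptotically matching upper bound for every $m$. Theorem 2 gives close upper and lower bounds for smaller $m$. As in the main results of [1], these policies optimize exactly over a sensor's $k$-subsets. Theorem 3 removes this assumption and guarantees $0.53$ when $m\ge k$ and both $n$ and $k$ are large.

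| Order | No passing | Passing with $m\ge\sqrt2\,k$ |
|---|---|---|
| Fixed, deterministic | $1/2$ | $1/2$ [1] |
| Adaptive, deterministic | $1/2$ (Theorem 2) | **exactly $2-\sqrt2$** (Theorem 1) |
| Uniformly random | at least $0.5096$ [9] | **at least $2-\sqrt2$** (Theorem 1) |

*Table 1. Best worst-case guarantees as $n\to\infty$.*

Two ingredients come from work on streaming algorithms.

First, Garg et al. [10] studied randomly ordered streams with adversarial injections, using a recurrence in the numbers of remaining optimal elements and remaining picks. Their analysis was sharpened to $2-\sqrt2$ in [11, Sec. 7.4]. Our function $R$ in (2) is the continuum solution of that recurrence with state-dependent thresholds, and we do not claim it as new. Their algorithm keeps exponentially many candidate solutions and chooses one at the end, and their misleading elements have fixed positions. Here the misleading measurements move with their sensor, and a single plan is built irrevocably.

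Second, the value profile in our upper bound is that of Huang et al. [12]. The same constant appears in [13], [14]. The instances in [12], [14] rely on one very valuable element arriving last, and an auction would call its owner first. Our construction spreads this element over all sensors and keeps the sensors that have not yet acted exactly indistinguishable.

## II. Model

Sensor $i\in\{1,\dots,n\}$ holds a finite set $S_i$ of measurements. We write $(S)^k$ for the subsets of $S$ of size at most $k$. The objective $f$ is normalized, monotone and submodular, and $\Delta(A\mid B):=f(A\cup B)-f(B)$. For an instance $I=(f,S_1,\dots,S_n)$, the benchmark is that of [1]:

$$\mathrm{OPT}:=\max_{o_i\in(S_i)^k}f(o_1\cup\dots\cup o_n).\tag{1}$$

Throughout, $o_1,\dots,o_n$ is a fixed maximizer.

### A. Measurement Sharing and Sensor Order

The sensors act in an order $\sigma(1),\dots,\sigma(n)$. A sensor that has not acted is *waiting*. On its turn, sensor $i$ irrevocably *sends* at most $k$ measurements, taken from $S_i$ or from those passed earlier. It also *passes* a set $z_i\in(S_i)^m$. All sensors hear both sets. We write $x^\pi(I)$ for the set of all measurements sent under policy $\pi$.

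In *random order*, $\sigma$ is a uniformly random permutation. The order may instead depend on the data.

**Definition 1 (Deterministic Adaptive Policy).** At step $t$, such a policy chooses $\sigma(t)$ and that sensor's action as a deterministic function of the values of $f$ on the subsets of

$$S_{\sigma(1)}\cup\dots\cup S_{\sigma(t-1)}\cup S_j,\qquad j\text{ waiting}.$$

We denote by $\gamma(n,k,m)$ the supremum, over these policies, of $\inf_I f(x^\pi(I))/\mathrm{OPT}$.

This class allows unlimited computation and any exchange of locally computed bids. It only forbids evaluating $f$ jointly on measurements that are still private to two different waiting sensors.

### B. The Front-Loaded Greedy Policy

The policy lets early sensors select more than $k$ measurements, and uses late sensors as relays. Its state $(Q,r,h)$ starts at $(\emptyset,n,n)$. Here $Q$ is the *plan*, the set of measurements selected so far, $r$ is the number of waiting sensors, and $hk$ is the number of transmissions not yet reserved. Define

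$$p(r,h):=\sqrt{r^2+h^2}-h,\qquad R(r,h):=1-\frac{p(r,h)}r.\tag{2}$$

With $x=h/r$ we have $R=1+x-\sqrt{1+x^2}$. Thus $R$ increases with $x$, satisfies $0\le R\le x$, and equals $2-\sqrt2$ at $x=1$.

The *bid* of a waiting sensor $j$ is $u_j:=\max_{A\in(S_j)^k}\Delta(A\mid Q)$. In *auction order*, a sensor with the largest current bid acts next. Ties are broken by any fixed rule.

Let $j$ be the acting sensor, write $u=u_j$, and let $A_1$ attain this bid. For $y=1,\,1+1/k,\,1+2/k,\dots$, let

$$w_y:=\Delta(A_y\mid Q),\qquad v_y:=k\max_{B\in(S_j)^1}\Delta(B\mid Q\cup A_y),$$

and obtain $A_{y+1/k}$ by adding a maximizing $B$ to $A_y$. To *use quota $y$* is to send $A_1$, pass $A_y\setminus A_1$, and move to the state $(Q\cup A_y,\,r-1,\,h-y)$. We abbreviate

$$p=p(r,h),\quad R=R(r,h),\quad p_y=p(r-1,h-y),\quad R_y=R(r-1,h-y).$$

**Definition 2 (Front-Loaded Greedy Policy).** The acting sensor proceeds as follows.

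1. If $p\ge r-1$, it sends a set of at most $\min(h,1)k$ of its own measurements with the largest marginal contribution to $Q$, and the plan is complete. Its spare transmissions, and those of all later sensors, carry the passed measurements.
2. Otherwise, let $y^*=(2r-1)/(2p)$, and let $y^-$ and $y^+$ be $y^*$ rounded down and up to multiples of $1/k$. The sensor uses a quota $y\in\{y^-,y^+\}$.
   - In random order, it draws $y$ so that $\mathbb E[p_y]=p$.
   - In auction order, it takes the $y$ with the larger *score* $w_y+R_y(ru-w_y-v_y)$.

The policy needs no estimate of $\mathrm{OPT}$. In random order, no bids are exchanged.

## III. Benchmarking Performance

**Theorem 1.** *Let $n,k\ge1$. If $m\ge\sqrt2\,k$, the front-loaded greedy policy $\pi$ is feasible, and on every instance*

$$f(x^\pi(I))\ge(2-\sqrt2)\,\mathrm{OPT}.\tag{3}$$

*This holds always in auction order, and in expectation in random order. Conversely, there is an absolute constant $C$ such that, for every $m\ge0$,*

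$$\gamma(n,k,m)\le2-\sqrt2+Cn^{-1/3}.\tag{4}$$

For every $n\ge4$, the guarantee (3) exceeds the fixed-order limit $n/(2n-1)$. At most $nk$ distinct measurements ever leave their sensors, as in the greedy algorithm without passing.

The next result covers smaller passing budgets.

**Theorem 2.** *Fix $k\ge1$ and $0\le m<\sqrt2\,k$, and let $\eta=1+m/k$ and $\rho=2\eta(\eta-1)/(\eta^2+1)$. As $n\to\infty$,*

$$\gamma(n,k,m)\ge\frac{\eta}{\eta+1}-\frac{\rho^{\eta+1}}{\eta(\eta+1)}-o(1),\tag{5}$$

$$\gamma(n,k,m)\le\frac{\eta}{\eta+1}\Big(1-\big(1-\tfrac1\eta\big)^{\eta+1}\Big)+o(1).\tag{6}$$

*The guarantee in (5) can also be attained in expectation in random order.*

| $m/k$ | $0$ | $1/4$ | $1/2$ | $1$ | $\ge\sqrt2$ |
|---|---|---|---|---|---|
| Lower bound | $1/2$ | $0.5406$ | $0.5614$ | $0.5813$ | $2-\sqrt2$ |
| Upper bound | $1/2$ | $0.5407$ | $0.5616$ | $0.5834$ | $2-\sqrt2$ |

*Table 2. Bounds on $\gamma(n,k,m)$ as $n\to\infty$, rounded outward.*

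Choosing the order is thus asymptotically useless to a deterministic policy that cannot pass. The budget $m=k$ obtains most, but not all, of the possible improvement.

The upper bounds use instances with $|S_i|=2k+m$, so that every sensor must withhold some measurements. This is necessary. Suppose that sensors can pass their entire sets and include passed measurements in their bids. Each auction winner then gains at least $\max_j\Delta(o_j\mid X)\ge(\mathrm{OPT}-f(X))/n$, where $X$ is the set already sent, and the guarantee is $1-1/e$.

### A. Proof for Theorem 1

We use three lemmas, which are proved in the Appendix. Define the *residual*

$$W:=\Delta\Big(\bigcup_{j\text{ waiting}}o_j\ \Big|\ Q\Big).$$

It equals $\mathrm{OPT}$ initially and never exceeds $\mathrm{OPT}$.

**Lemma 1.** *In any state:*

*(a) $W\le\sum_{j\text{ waiting}}\Delta(o_j\mid Q)\le\sum_{j\text{ waiting}}u_j$.*

*(b) If sensor $j$ acts and enlarges $Q$ to $Q'$ with gain $w$, the new residual satisfies $W'\ge W-w-\Delta(o_j\mid Q')$.*

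*(c) The values $v_y$ are nonincreasing in $y$, and $\Delta(o_j\mid Q\cup A_y)\le\min(u,v_y)$. Moreover, $w_{y'}\ge u+(y'-1)v_y$ for $1\le y'\le y+1/k$.*

**Lemma 2.** *Suppose that $0\le h\le r$, that $hk$ is an integer, and that $p<r-1$. Then $1\le y^-\le y^+\le h$ and $y^*<r/p\le1+\sqrt2$. There is a distribution on $\{y^-,y^+\}$ with $\mathbb E[p_y]=p$. Under it, the function*

$$\Psi_y(V):=w_y+R_y(V-w_y-v_y)-RV$$

*satisfies, for every real $V$,*

$$\mathbb E[\Psi_y(V)]\ge\frac p{r-1}\Big(u-\frac Vr\Big).\tag{7}$$

The third lemma describes the hard instances, and is stated after they are defined.

#### 1) Equation (3)

We first check feasibility. By Lemma 2, every quota lies in $[1,h]$, so $0\le h\le r$ throughout. Each sensor passes at most $\lceil\sqrt2\,k\rceil\le m$ measurements. Since $y\ge1\ge h/r$, we also have

$$\frac{h-y}{r-1}\le\frac hr,\qquad\text{and hence}\qquad R_y\le R.\tag{8}$$

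Case 1 of Definition 2 occurs at the latest when $r=1$. If it occurs at $(r,h)$, the first $n-r$ sensors have used total quota $n-h$, so they have passed at most $(r-h)k$ measurements. There are $(r-\min(h,1))k\ge(r-h)k$ spare transmissions. The whole plan is therefore sent.

We now show, by induction on $r$, that from any state with $0\le h\le r$ and $hk$ an integer,

$$\text{the policy increases } f(Q) \text{ by at least } R(r,h)\,W.\tag{9}$$

In random order, this and the statements below are meant in expectation given the history. By Lemma 1(a), the acting sensor has $u\ge W/r$.

In Case 1, the gain is at least $\min(h,1)u$. This is immediate for $h\ge1$. For $h<1$, it follows from submodularity by considering a uniformly random subset of $A_1$ of size $\min(hk,|A_1|)$. Also $R\le h/r$, and $p\ge r-1$ gives $R\le1/r$. This proves (9) in Case 1, which includes the base case $r=1$.

In Case 2, the induction hypothesis and Lemma 1(b),(c) show that the total gain is at least

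$$w_y+R_yW'\ge RW+\Psi_y(W).$$

In random order, apply (7) with $V=W$ and average over the acting sensor. This gives $\mathbb E[\Psi_y(W)]\ge0$.

In auction order, the chosen $y$ maximizes $\Psi_y(ru)$, so (7) gives $\Psi_y(ru)\ge0$. By (8), $\Psi_y$ is nonincreasing in $V$. Since $W\le ru$, we obtain $\Psi_y(W)\ge0$.

This proves (9). At the initial state, (9) is (3).

#### 2) Equation (4)

Fix integers $\lambda\ge2$ and $J\ge0$, and let $\omega=1-1/\lambda$. For integers $i\ge0$, define

$$b(i)=\begin{cases}\lambda+J-i,&i\le J,\\ \lambda\omega^{i-J},&i\ge J,\end{cases}\qquad c(i)=\begin{cases}\dfrac{(J-i)(J-i+1)}{2\lambda},&i\le J,\\ 0,&i\ge J,\end{cases}$$

and let $a=b+c$. For $i<J$, the decrements $b(i)-b(i+1)$ and $c(i)-c(i+1)$ are $1$ and $(J-i)/\lambda$. For $i\ge J$, they are $\omega^{i-J}$ and $0$. Hence $b$ and $c$ are nonnegative, nonincreasing and convex, and

$$a(i)-a(i+1)=b(i)/\lambda,\qquad b(0)-b(i)\le i.\tag{10}$$

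Give the sensors disjoint sets of size $2k+m$. A *labeling* consists of an order $\sigma$ and, for each $t\le n$, a partition $S_{\sigma(t)}=G_t\cup H_t$ with $|G_t|=k+m$ and $|H_t|=k$. Each labeling defines an objective as follows.

Let $\bar n=n+\lambda^2$ and $\ell_t=\bar n-t$. For a set $A$ of measurements and $t\le n$, put

$$g_t=\frac{|A\cap G_t|}k,\qquad\theta_t=\frac{|A\cap H_t|}k,\qquad q_t=(\lambda-1)(1-\omega^{g_t}).$$

For $n<t\le\bar n$, set all three to zero. Since $\ln(1/\omega)\le1/(\lambda-1)$, we have $q_t\le g_t$.

Let $\xi_1,\dots,\xi_n$ be independent Bernoulli variables with means $\lambda q_t/\ell_t$. These means are at most $1$, because $q_t\le\lambda$ and $\ell_t\ge\lambda^2$. With $N_t=\sum_{s\le\min(t-1,n)}\xi_s$, define

$$d_t(A)=\mathbb E[c(N_t)]\,(1-g_t-\theta_t)^++\mathbb E[b(N_t)]\,\lambda\omega^{g_t}(\omega^{\theta_t}-\omega),$$

$$f(A)=\sum_{t=1}^{\bar n}\big(a(0)-d_t(A)\big).\tag{11}$$

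One can think of position $t$ as owning a region of value $a(0)$, of which $d_t(A)$ is uncovered. The set $H_t$ covers this region completely. The measurements in $G_t$ look equally good, but earn much of their value by eroding the regions of later positions.

**Lemma 3.** *For every labeling:*

*(a) $f$ is normalized, monotone and submodular, and $\mathrm{OPT}\ge n\,a(0)$.*

*(b) Let $Y\subseteq S_{\sigma(1)}\cup\dots\cup S_{\sigma(t-1)}$, and let $A\subseteq S_{\sigma(t')}$ for some $t'\ge t$. Then $f(Y\cup A)$ depends only on $Y$, on $|A|$, and on the labeling of the first $t-1$ positions.*

*(c) If $X\subseteq G_1\cup\dots\cup G_n$ and $|X|\le nk$, then, with $N_t$ computed for $X$,*

$$f(X)\le\bar n\,c(0)+\sum_{t=1}^{\bar n}\big(b(0)-\mathbb E[b(N_t)]\big)+\frac{n\,b(0)}{\lambda-1}.\tag{12}$$

Fix a deterministic adaptive policy. We build a labeling one position at a time. Suppose that positions $1,\dots,t-1$ are labeled. By Lemma 3(b), everything the policy sees at step $t$ is the same for all completions of the labeling. So the next sensor and its action are determined. Call this sensor $\sigma(t)$. It sends or passes at most $k+m$ of its own measurements, and we choose $G_t$ to contain them.

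On the resulting instance, $X=x^\pi(I)$ satisfies the assumptions of Lemma 3(c). By (10),

$$\sum_{t=1}^{\bar n}\big(b(0)-\mathbb E[b(N_t)]\big)\le\sum_{t=1}^{\bar n}\mathbb E[N_t]=\sum_{s=1}^n\ell_s\frac{\lambda q_s}{\ell_s}\le\lambda\sum_{s=1}^ng_s\le\lambda n.$$

Therefore

$$\frac{f(X)}{\mathrm{OPT}}\le\frac{c(0)+\lambda}{a(0)}+\frac{\lambda^2}n+\frac1{\lambda-1}.$$

Take $J=\lfloor\sqrt2\,\lambda\rfloor$. Then $c(0)=\lambda+O(1)$ and $a(0)=(2+\sqrt2)\lambda+O(1)$, so the first term is $2-\sqrt2+O(1/\lambda)$. Choosing $\lambda=\lceil n^{1/3}\rceil+1$ proves (4). ∎

The same bound holds if the fusion center may choose, after all sensors have acted, any $nk$ of the measurements that were sent or passed. Such a set also satisfies the assumptions of Lemma 3(c).

### B. Proof for Theorem 2

#### 1) Equation (5)

For $m=0$, this is the greedy guarantee of $1/2$, which holds in any order [2]. Assume that $m\ge1$, so $0<\rho<1$, and that $n$ is large. Let $r_0=\lfloor\rho n\rfloor$. The sensors use quota $\eta$ while $r>r_0$. They then follow Definition 2, starting from $r=r_0$ and $h=h_0:=n-\eta(n-r_0)$.

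Let $x_0=(\eta^2-1)/(2\eta)$, which lies in $(0,1)$. Direct calculation gives

$$h_0-x_0r_0=(\eta-x_0)(r_0-\rho n)\in[-\eta,0],\qquad p(r,x_0r)=r/\eta.$$

Thus $0\le h_0\le x_0r_0$. By (8), $h/r\le x_0$ from then on, so $y^*<r/p\le\eta$. No sensor therefore passes more than $m$ measurements, and the whole plan is sent as before. By (9), the second phase gains at least $(1-1/\eta)W-O(1/n)\,\mathrm{OPT}$.

Set $T_{r_0}=1-1/\eta$, and for $r>r_0$ set

$$T_r=T_{r-1}+\frac{\eta-(\eta+1)T_{r-1}}r.$$

Solving this recurrence gives

$$\frac\eta{\eta+1}-T_r=\frac1{\eta(\eta+1)}\prod_{i=r_0+1}^r\Big(1-\frac{\eta+1}i\Big).\tag{13}$$

In particular, $1-1/\eta\le T_r\le\eta/(\eta+1)$.

Consider a step of the first phase, and write $T=T_{r-1}$ and $v=\min(u,v_\eta)$. By Lemma 1(b),(c),

$$\begin{aligned}w_\eta+TW'&\ge TW+(1-T)\big(u+(\eta-1)v\big)-Tv\\&\ge TW+\big(\eta-(\eta+1)T\big)u.\end{aligned}$$

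The second inequality holds because $v\le u$ and the coefficient of $v$ is $\eta-1-\eta T\le0$. The resulting coefficient of $u$ is nonnegative, and $u\ge W/r$ (on average, in random order). So the right side is at least $T_rW$.

By induction, the policy obtains at least $(T_n-O(1/n))\,\mathrm{OPT}$. At $r=n$, the product in (13) tends to $\rho^{\eta+1}$, which proves (5).

#### 2) Equation (6)

Use the adversary above with $J=0$ and $\lambda=\lceil n^{1/3}\rceil+1$. Now $c=0$, $a(0)=\lambda$ and $\mathbb E[b(N_t)]=\lambda\alpha_t$, where

$$\alpha_t=\prod_{s\le\min(t-1,n)}(1-q_s/\ell_s).$$

We have $\sum_{t\le\bar n}(1-\alpha_t)=\sum_{s\le n}\ell_s(\alpha_s-\alpha_{s+1})=\sum_{s\le n}q_s\alpha_s$. Hence (12) gives

$$\frac{f(X)}{\mathrm{OPT}}\le\frac1n\sum_{s=1}^nq_s\alpha_s+\frac1{\lambda-1}.\tag{14}$$

Here $\sum_sq_s\le n$ and $q_s\le\eta<\lambda^2$. The second fact implies, for $s\le n$,

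$$\ln\frac1{\alpha_s}\le\sum_{i<s}\frac\eta{\ell_i-\eta}\le\eta\ln\frac{\bar n}{\ell_s-\eta},\qquad\text{so}\qquad\ell_s\le\bar n\,\alpha_s^{1/\eta}+\eta.$$

Let $\nu=(1-1/\eta)^\eta$ and $\Gamma(\alpha)=\alpha^{1/\eta}(1-\nu/\alpha)^+$. Then

$$\begin{aligned}\sum_sq_s\alpha_s&\le\nu n+\sum_sq_s(\alpha_s-\nu)^+\\&=\nu n+\sum_s\ell_s(\alpha_s-\alpha_{s+1})(1-\nu/\alpha_s)^+\\&\le\nu n+\eta+\bar n\sum_s(\alpha_s-\alpha_{s+1})\Gamma(\alpha_s).\end{aligned}$$

The function $\Gamma$ is nondecreasing on $(0,1]$ with values in $[0,1]$, and $\alpha_s-\alpha_{s+1}\le\eta/\lambda^2$. The last sum is therefore at most $\int_0^1\Gamma+\eta/\lambda^2$. Finally,

$$\nu+\int_0^1\Gamma(\alpha)\,d\alpha=\frac\eta{\eta+1}\Big(1-\big(1-\tfrac1\eta\big)^{\eta+1}\Big).$$

Since $\bar n/n\to1$ and $\lambda\to\infty$, substitution into (14) proves (6). ∎

## IV. Suboptimal Selections

Computing a bid takes polynomial time for fixed $k$, but is intractable when $k$ is large. In that regime, the barrier can still be crossed using only *greedy picks*, each of which adds a single measurement of largest marginal contribution.

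**Theorem 3.** *There is an absolute constant $n_0$ such that, for $n\ge n_0$, $k\ge200$ and $m\ge k$, a policy using only greedy picks obtains at least $0.53\,\mathrm{OPT}$. This holds in expectation in random order, with $O(k\sum_i|S_i|)$ evaluations of $f$. It holds deterministically in an auction order, with $O(nk\sum_i|S_i|)$ evaluations.*

*Proof.* Redefine the bid $u_j$ as the gain of the first $\lceil k\ln(3/2)\rceil$ greedy picks from $S_j$. By [15], $i$ greedy picks obtain at least a fraction $1-(1-1/k)^i$ of the gain of any $k$ measurements. So $u_j\ge\Delta(o_j\mid Q)/3$. By the first inequality of Lemma 1(a), the acting sensor has $u\ge W/(3r)$ (on average, in random order).

Let $r_0=\lceil0.103n\rceil$, $P_{r_0}=1$ and $P_r=P_{r-1}/(1-\frac1{3r})$. While $r>r_0$, the acting sensor adds to the plan the picks in its bid, followed by $\lceil k(P_{r-1}-1)\rceil$ further greedy picks. The last $r_0$ sensors add nothing.

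Let $w$ be the acting sensor's gain, $v=\Delta(o_j\mid Q')$ and $P=P_{r-1}$. Each further pick gains at least $v/k$, so $w\ge u+(P-1)v$. By Lemma 1(b),

$$w+\Big(1-\frac1P\Big)W'\ge\Big(1-\frac1P\Big)W+\frac uP\ge\Big(1-\frac1{P_r}\Big)W.$$

By induction, the plan has value at least $(1-1/P_n)\,\mathrm{OPT}$. We have $P_r=(r/r_0)^{1/3}+o(1)$ uniformly for $r_0\le r\le n$, so $1-1/P_n\to1-0.103^{1/3}>0.531$.

It remains to check feasibility. As $k\ge200$, the acting sensor is allotted at most $k(\ln(3/2)-0.99+P_{r-1})$ picks, which is less than $2k$ for large $n$. The total allotment, divided by $nk$, is at most

$$0.897\big(\ln(3/2)-0.99\big)+\tfrac34\big(0.103^{-1/3}-0.103\big)+o(1)<0.999+o(1).$$

The allotments are nonincreasing along the order. Every sensor with more than $k$ picks therefore precedes every sensor allotted fewer than $k$. The former pass their excess, and the latter have room to send all of it. ∎

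## V. Numerical Example

Let $n=10$, $k=1$ and $m=2$. There are ten targets, and vehicle $i$ holds one image of each of the targets $1,\dots,11-i$. The objective counts the targets imaged, so $\mathrm{OPT}=10$. Ties go to the lowest index.

Without passing, the greedy algorithm in auction order has vehicles $1,\dots,5$ report targets $1,\dots,5$. The other vehicles then have nothing new, and the value is $5$. The front-loaded policy runs as follows.

| Vehicle | $(r,h)$ | $y^*$ | Score of $y^-$ | Score of $y^+$ | Sends | Passes |
|---|---|---|---|---|---|---|
| 1 | $(10,10)$ | 2.29 | 5.86 | 6.07 | 1 | 2, 3 |
| 2 | $(9,7)$ | 1.93 | 4.50 | 4.67 | 4 | 5 |
| 3 | $(8,5)$ | 1.69 | 3.52 | 3.70 | 6 | 7 |

All remaining bids are zero. Later vehicles relay the four passed images, and the value is $7$.

## VI. Conclusion

Once the network controls the order, measurement passing gives a worst-case benefit that does not vanish with the number of sensors. For deterministic adaptive policies with $m\ge\sqrt2\,k$, the best guarantee tends to exactly $2-\sqrt2$, and additional passing does not raise this limit.

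Two questions remain open. For $0<m<\sqrt2\,k$, a small gap separates (5) and (6). In addition, the upper bounds apply only to deterministic policies, so a randomized policy might guarantee more than $2-\sqrt2$.

## Appendix

### A. Proof for Lemma 1

Part (a) follows from submodularity and $o_j\in(S_j)^k$.

For (b), let $O'$ be the union of the sets $o_i$ of the sensors still waiting after $j$ acts. By monotonicity and submodularity,

$$f(Q)+W\le f(Q'\cup O'\cup o_j)\le f(Q')+W'+\Delta(o_j\mid Q').$$

For (c), submodularity shows that $v_y$ is nonincreasing and that $\Delta(o_j\mid Q\cup A_y)\le\Delta(o_j\mid Q)\le u$. Summing single marginal contributions over the at most $k$ elements of $o_j$ gives $\Delta(o_j\mid Q\cup A_y)\le v_y$. Finally,

$$w_{y'}=u+\frac1k\sum_{i=0}^{(y'-1)k-1}v_{1+i/k},$$

and every term of the sum is at least $v_y$ when $y'\le y+1/k$. ∎

### B. Proof for Lemma 2

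By (2),

$$p^2+2hp=r^2,\qquad p_y^2+2(h-y)p_y=(r-1)^2.\tag{15}$$

Since $0<p<r-1$, we have $y^*>1$. We also have $2hp=r^2-p^2>2r-1$, so $y^*<h$. Both $1$ and $h$ are multiples of $1/k$, which gives $1\le y^-\le y^+\le h$. From $h\le r$ we get $p\ge(\sqrt2-1)r$, so $y^*<r/p\le1+\sqrt2$.

Because $2y^*p=2r-1$, the number $p$ is the positive root of the second equation in (15) at $y=y^*$. Thus $p_{y^*}=p$. As $p_y$ increases with $y$, we have $p_{y^-}\le p\le p_{y^+}$, and the required distribution exists.

By (15) and Jensen's inequality,

$$2\,\mathbb E[y\,p_y]=\mathbb E[p_y^2]+2hp-(r-1)^2\ge r^2-(r-1)^2>2(r-1).\tag{16}$$

Let $v=v_{y^-}$. For both values of $y$, Lemma 1(c) gives $v_y\le v$ and $w_y\ge u+(y-1)v$. Using $R_y\ge0$ and $1-R_y=p_y/(r-1)\ge0$,

$$\begin{aligned}\Psi_y(V)&=(1-R_y)w_y-R_yv_y+(R_y-R)V\\&\ge\frac{p_y}{r-1}\,u+\Big(\frac{y\,p_y}{r-1}-1\Big)v+\Big(\frac pr-\frac{p_y}{r-1}\Big)V.\end{aligned}$$

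The middle term has nonnegative expectation by (16). The expectations of the other two terms sum to $\frac p{r-1}(u-V/r)$. ∎

### C. Proof for Lemma 3

*(a)* Let $\mathcal D$ be the class of nonnegative set functions $\phi$ whose decrement $\phi(A)-\phi(A+x)$ is nonnegative and nonincreasing in $A$, for $x\notin A$. This class is closed under sums and nonnegative multiples. It is also closed under products, since the decrement of $\phi\psi$ is

$$[\phi(A)-\phi(A+x)]\,\psi(A)+\phi(A+x)\,[\psi(A)-\psi(A+x)],$$

in which every factor is nonnegative and nonincreasing in $A$.

Each of $(1-g_t-\theta_t)^+$, $\omega^{g_t}$ and $\omega^{\theta_t}-\omega$ is a nonnegative, nonincreasing, convex function of the size of the intersection of $A$ with a fixed set. So each belongs to $\mathcal D$.

The function $\mathbb E[b(N_t)]$ changes only when $x\in G_s$ for some $s<t$. Its decrement is then

$$\frac\lambda{\ell_s}\big(q_s(A+x)-q_s(A)\big)\cdot\mathbb E\big[b(N')-b(N'+1)\big],\qquad N'=N_t-\xi_s.$$

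The first factor is nonnegative and nonincreasing in $A$, because $q_s$ is increasing and concave in $g_s$. So is the second, because $N'$ increases stochastically with $A$ and $b$ is nonincreasing and convex. Hence $\mathbb E[b(N_t)]\in\mathcal D$, and likewise $\mathbb E[c(N_t)]\in\mathcal D$.

It follows that every $d_t$ is in $\mathcal D$, so $f$ is monotone and submodular. Since $\lambda(1-\omega)=1$, we have $d_t(\emptyset)=a(0)$, and $f$ is normalized. The set $H_1\cup\dots\cup H_n$ is feasible in (1). It has $d_t=0$ for $t\le n$ and $d_t=a(0)$ for $t>n$, so its value is $n\,a(0)$.

*(b)* For the set $Y$, all variables $\xi_s$ with $s\ge t$ vanish. Therefore $f(Y)$, $\bar b:=\mathbb E[b(N_t)]$ and $\bar c:=\mathbb E[c(N_t)]$ depend only on $Y$ and the first $t-1$ positions. Moreover, $d_i(Y)=\bar b+\bar c$ for all $i\ge t$.

Now add $A$, and write $g=|A\cap G_{t'}|/k$ and $\tau=|A|/k$. The terms $d_i$ with $i<t'$ do not change. The term $d_{t'}$ decreases by

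$$\bar c\min(\tau,1)+\bar b\,\big(1-\lambda\omega^\tau+\lambda\omega^{g+1}\big).$$

By (10), each of the $\ell_{t'}$ later terms decreases by

$$\frac{\lambda q_{t'}}{\ell_{t'}}\,\mathbb E\big[a(N_t)-a(N_t+1)\big]=\frac{\bar b\,q_{t'}}{\ell_{t'}}.$$

Since $q_{t'}=\lambda-1-\lambda\omega^{g+1}$, the dependence on $g$ and $t'$ cancels in the sum:

$$f(Y\cup A)=f(Y)+\bar c\min(\tau,1)+\bar b\,\lambda(1-\omega^\tau).$$

*(c)* For $X$, every $\theta_t$ is zero. Dropping the first term of $d_t$ gives

$$d_t(X)\ge\mathbb E[b(N_t)]\,\omega^{g_t}\ge\mathbb E[b(N_t)]-\frac{b(0)\,q_t}{\lambda-1}.$$

Substituting this into (11) and using $\sum_tq_t\le\sum_tg_t\le n$ proves (12). ∎
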